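\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\R{\mathbb R}
\def\la{\langle}
\def\ra{\rangle}
\def\ph{\varphi}
\def\ox{\bar x}
\def\oy{\bar y}
\def\h{\hfill$\square$}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Example}[Theorem]{Example}

\begin{document}

\begin{center}
{\bf A SHORT CONVERGENCE PROOF FOR THE D.C.--WEISZFELD ALGORITHM IN A LOCATION PROBLEM INVOLVING SETS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small \noindent\textbf{Abstract.} An, Nam and Yen minimize a signed sum of distances to convex sets by a d.c. algorithm whose subproblems are solved by a generalized Weiszfeld algorithm. We give a short proof of their convergence result. An elementary inequality for one convex set shows that each Weiszfeld step shrinks the distance to the solution of the subproblem by an explicit factor. This needs no majorizing function, descent lemma or subsequence. Criticality of the limit points of the outer iteration is read off from one affine function that supports both d.c. components. The argument also gives a linear rate for the inner iteration and allows that iteration to be stopped early.}

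\medskip
\noindent{\bf Key words.} Fermat-Torricelli problem, distance function, Weiszfeld algorithm, d.c. programming, linear convergence.

\section{Introduction and Problem Formulation}

In the Fermat-Torricelli problem one looks for a point whose total distance to finitely many prescribed points is least. Weiszfeld \cite{w} proposed to compute it by repeatedly averaging these points, with weights inversely proportional to their distances from the current iterate. Kuhn \cite{k} proved convergence when no iterate hits a prescribed point. Chi and Lange \cite{cl} extended the iteration to convex targets and a convex constraint.

\medskip
An, Nam and Yen \cite{any} allowed some of the targets to repel. Let $S$, $\Omega_i$ $(i\in I)$ and $\Theta_j$ $(j\in J)$ be finitely many nonempty closed convex subsets of $\R^n$, and let $\alpha_i,\beta_j>0$. With $d(x;Q)$ denoting the Euclidean distance from $x$ to $Q$, their problem is
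\begin{equation}\label{problem}
\min\Big\{f(x):=\sum_{i\in I}\alpha_i d(x;\Omega_i)-\sum_{j\in J}\beta_j d(x;\Theta_j)\;\Big|\;x\in S\Big\}.
\end{equation}
Their method has two loops. The outer one is the d.c. (difference of convex functions) algorithm, or DCA, of Pham Dinh and Le Thi \cite{ta1,ta2}. The inner one is a generalized Weiszfeld algorithm, defined under their standing assumption
\begin{equation}\label{disjoint}
\Omega_i\cap S=\emptyset\quad(i\in I).
\end{equation}
The main result of \cite{any} is the convergence of this method, and it has two parts. The inner iterates converge to the solution of the convex subproblem \cite[Theorem 5.2]{any}. Every limit point of the outer iterates is critical \cite[Theorem 5.3]{any}, provided that
\begin{equation}\label{bounded}
S\text{ is bounded,}\quad\text{or}\quad \sum_{i\in I}\alpha_i>\sum_{j\in J}\beta_j\text{ and every }\Omega_i\text{ is bounded.}
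\end{equation}
Our purpose is to prove both parts directly from the basic properties of projections and subgradients.

\medskip
For the inner loop, the earlier proofs known to us go through the values of the objective. In \cite{any,cl} one builds a quadratic majorant, deduces strict descent, invokes a convergence theorem for descent maps (see \cite[Proposition 6.4]{cl}), and identifies the cluster points. For point targets, Beck and Sabach \cite{bs} give a concise treatment, which S.~D.~Nguyen \cite{sn} extends to constraints. It leads from the majorant to a descent lemma, then to a three-point inequality, and finally to the fact that the distance to a solution does not increase. That fact is the closest precedent for our estimate \eqref{contraction}, which we obtain without any of these intermediate steps.

\medskip
We compare a Weiszfeld step with the fixed point equation of the solution, using nonexpansiveness of the projection. This device is classical for gradient projection methods, where the step size is tied to a Lipschitz constant of the gradient. Weiszfeld's step size depends on the current point only. Lemma~\ref{turn} is the observation that makes the comparison work nevertheless. We have not found this lemma or the estimate \eqref{contraction} in the literature.

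\medskip
For the outer loop, the conclusion belongs to the general theory of the DCA \cite{ta1,ta2}. The proof in \cite{any} quotes from \cite{ta2} a sufficient decrease estimate and the fact that the steps tend to zero. The self-contained proofs in \cite[Theorem 2.9]{ngr} and \cite[Theorem 3.4]{niu} derive these two facts from strong convexity and then pass to the limit in two subdifferential inclusions. We need neither fact. Instead we borrow an idea from Razaviyayn, Hong and Luo \cite[proof of Theorem 1]{rhl}: the objective value at a limit point is a lower bound for every surrogate function. Their theorem requires a surrogate that depends continuously on the base point, which can fail for \eqref{problem}. Extracting a convergent sequence of slopes removes this difficulty.

\medskip
Section 2 fixes the notation and describes the method. Sections 3 and 4 contain the whole proof of the two parts. Section 5 is a complement on inner loops of finite length.

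\section{Preliminaries}

We use the following textbook facts about a nonempty closed convex set $Q\subset\R^n$; see, e.g., \cite{hl}. The Euclidean projection $P(x;Q)$ is the unique point $a\in Q$ such that
\begin{equation}\label{projection}
\la x-a,b-a\ra\le0\quad(b\in Q).
\end{equation}
The maps $P(\cdot;Q)$ and $d(\cdot;Q)$ are $1$-Lipschitz. The function $d(\cdot;Q)$ is convex, and at each $x\notin Q$ it is differentiable, with gradient the unit vector
$$u(x;Q):=\frac{x-P(x;Q)}{d(x;Q)}.$$

Fix $\lambda>0$, and let $\delta(\cdot;S)$ equal $0$ on $S$ and $+\infty$ elsewhere. As in \cite{any}, put
$$g(x):=\sum_{i\in I}\alpha_id(x;\Omega_i)+\frac\lambda2\|x\|^2+\delta(x;S),\qquad
h(x):=\sum_{j\in J}\beta_jd(x;\Theta_j)+\frac\lambda2\|x\|^2,$$
so that $f=g-h$ on $S$. A point $\ox\in S$ is \emph{critical} if $\partial g(\ox)\cap\partial h(\ox)\ne\emptyset$, where $\partial$ is the subdifferential of convex analysis. Since distance functions are $1$-Lipschitz,
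\begin{equation}\label{slopes}
\|y-\lambda x\|\le\sum_{j\in J}\beta_j\quad\text{whenever }y\in\partial h(x).
\end{equation}

For $v\in\R^n$, the subproblem
\begin{equation*}
\min\Big\{\ph_v(x):=\sum_{i\in I}\alpha_id(x;\Omega_i)+\frac\lambda2\|x\|^2-\la v,x\ra\;\Big|\;x\in S\Big\}\tag{$P_v$}
\end{equation*}
has a continuous, coercive and strictly convex objective, and hence a unique solution $s(v)$. The \emph{DCA} starts from any $x_0\in S$ and takes
\begin{equation}\label{dca}
y_k\in\partial h(x_k),\qquad x_{k+1}=s(y_k).
\end{equation}
Theorem 5.3 of \cite{any} concerns this sequence for one particular choice of $y_k$. We allow any choice.

\medskip
Under \eqref{disjoint}, define for $x\in S$
$$L(x):=\sum_{i\in I}\frac{\alpha_i}{d(x;\Omega_i)},\qquad
F_v(x):=\frac1{L(x)+\lambda}\Big(v+\sum_{i\in I}\frac{\alpha_iP(x;\Omega_i)}{d(x;\Omega_i)}\Big).$$
The \emph{generalized Weiszfeld algorithm} for $(P_v)$ iterates the map $T_v(x):=P(F_v(x);S)$.

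\section{Convergence of the Generalized Weiszfeld Algorithm}

A point $x\notin Q$ is reached from its projection by moving the distance $d(x;Q)$ in the direction $u(x;Q)$. Moving in the direction $u(z;Q)$ instead brings us at least as close to $z$.

\begin{Lemma}\label{turn}
Let $Q$ be a nonempty closed convex set, let $x,z\notin Q$, and put $a=P(x;Q)$ and $r=d(x;Q)$. Then
$$\|a+r\,u(z;Q)-z\|\le\|x-z\|.$$
\end{Lemma}
{\bf Proof.} Write $e=u(x;Q)$, $e'=u(z;Q)$ and $b=P(z;Q)$. Using \eqref{projection} in the first and last steps, we have
$$\la e,z-a\ra\le\la e,z-b\ra\le\|z-b\|=\la e',z-b\ra\le\la e',z-a\ra.$$
Since $\|e\|=\|e'\|$, expanding the squares gives $\|re'-(z-a)\|^2\le\|re-(z-a)\|^2=\|x-z\|^2$. \h

\begin{Theorem}\label{inner}
Assume \eqref{disjoint}. For all $v\in\R^n$ and $x\in S$,
\begin{equation}\label{contraction}
\|T_v(x)-s(v)\|\le\frac{L(x)}{L(x)+\lambda}\,\|x-s(v)\|.
\end{equation}
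For every $z_0\in S$, the sequence $z_{m+1}=T_v(z_m)$ converges linearly to $s(v)$.
\end{Theorem}
{\bf Proof.} Put $z=s(v)$, $c=L(x)+\lambda$, $a_i=P(x;\Omega_i)$ and $r_i=d(x;\Omega_i)$. Optimality of $z$ gives $\la\nabla\ph_v(z),b-z\ra\ge0$ for all $b\in S$. So by \eqref{projection}, $z$ is the projection onto $S$ of the point
$$w:=z-\frac1c\nabla\ph_v(z)=\frac1c\Big(v+\sum_{i\in I}\frac{\alpha_i}{r_i}\big(z-r_i\,u(z;\Omega_i)\big)\Big).$$
As $P(\cdot;S)$ is $1$-Lipschitz, Lemma~\ref{turn} yields
$$\|T_v(x)-z\|\le\|F_v(x)-w\|\le\frac1c\sum_{i\in I}\frac{\alpha_i}{r_i}\,\|a_i+r_i\,u(z;\Omega_i)-z\|\le\frac{L(x)}c\|x-z\|.$$
This is \eqref{contraction}. It keeps the iterates in the compact set $\{x\in S\mid\|x-z\|\le\|z_0-z\|\}$, on which the continuous function $L$ has a maximum $M$. Hence
$$\|z_m-z\|\le\Big(\frac M{M+\lambda}\Big)^m\|z_0-z\|\quad(m\ge0),$$
as required. \h

\begin{Example}{\rm
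The factor in \eqref{contraction} cannot be improved. In $\R^2$, take $I=\{1\}$, $\Omega_1=\R\times\{0\}$, $S=\R\times\{1\}$ and $v=0$. Then $L\equiv\alpha_1$, $s(0)=(0,1)$ and $T_0(t,1)=\big(\alpha_1t/(\alpha_1+\lambda),1\big)$. Thus equality holds at every point of $S$.}
\end{Example}

\section{Convergence of the DCA}

Assumption \eqref{disjoint} is not needed in this section. Condition \eqref{bounded} serves only to ensure that limit points exist.

\begin{Theorem}\label{outer}
Every limit point of a sequence $\{x_k\}$ generated by \eqref{dca} is critical. If \eqref{bounded} holds, then the sequence is bounded and problem \eqref{problem} has a solution.
\end{Theorem}
{\bf Proof.} The affine function $\ell_k(x):=h(x_k)+\la y_k,x-x_k\ra$ satisfies $\ell_k\le h$, and $x_{k+1}$ minimizes $g-\ell_k$. Hence
\begin{equation}\label{support}
f(x_{k+1})\le(g-\ell_k)(x_{k+1})\le(g-\ell_k)(x)\quad(x\in\R^n).
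\end{equation}
The choice $x=x_k$ shows that $\{f(x_k)\}$ is nonincreasing. If $\ox$ is a limit point, then $\ox\in S$ and, by continuity, $f(\ox)\le f(x_{k+1})$ for every $k$. Thus \eqref{support} gives
$$\ell_k\le\min\{h,\;g-f(\ox)\}\quad\text{for every }k.$$
By \eqref{slopes}, some subsequence of $(x_k,y_k)$ converges to a pair $(\ox,\oy)$. In the limit,
$$\ell(x):=h(\ox)+\la\oy,x-\ox\ra\le\min\{h(x),\;g(x)-f(\ox)\}\quad(x\in\R^n).$$
The three functions $\ell$, $h$ and $g-f(\ox)$ agree at $\ox$. Therefore $\oy\in\partial h(\ox)\cap\partial g(\ox)$.

For the last assertion, it suffices to show that the closed set $\{x\in S\mid f(x)\le f(x_0)\}$ is bounded. This is clear if $S$ is bounded. In the other case of \eqref{bounded}, choose a ball of radius $R$ about the origin that contains every $\Omega_i$ and meets every $\Theta_j$. Then
$$f(x)\ge(\|x\|-R)\sum_{i\in I}\alpha_i-(\|x\|+R)\sum_{j\in J}\beta_j,$$
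and the right-hand side tends to $+\infty$ with $\|x\|$. \h

\medskip
Theorems~\ref{inner} and~\ref{outer} contain Theorems 5.2 and 5.3 of \cite{any}, as well as the existence result \cite[Theorem 3.1]{any}.

\section{DCA with Finitely Many Weiszfeld Steps}

The computations in \cite[Example 5.4]{any} replace $s(y_k)$ by the outcome of ten Weiszfeld steps started at $x_k$. The proof of \cite[Theorem 5.3]{any} uses the exact minimizer, so it does not cover this variant. To treat it, we recall the descent property \cite[Theorem 5.1]{any}, which was not used above. Its proof is the majorization argument of Chi and Lange \cite[Section 4]{cl}.

\begin{Proposition}\label{descent}
Assume \eqref{disjoint}. If $x\in S$ and $T_v(x)\ne x$, then $\ph_v(T_v(x))<\ph_v(x)$.
\end{Proposition}
{\bf Proof.} With $a_i$, $r_i$ and $c$ as in the proof of Theorem~\ref{inner}, let
$$q(z):=\sum_{i\in I}\alpha_i\frac{\|z-a_i\|^2+r_i^2}{2r_i}+\frac\lambda2\|z\|^2-\la v,z\ra=\frac c2\|z-F_v(x)\|^2+\text{const}.$$
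The $i$th fraction is at least $\|z-a_i\|\ge d(z;\Omega_i)$, with equality throughout at $z=x$. The unique minimizer of $q$ on $S$ is $T_v(x)$. So $\ph_v(T_v(x))\le q(T_v(x))<q(x)=\ph_v(x)$. \h

\begin{Corollary}
Assume \eqref{disjoint}. Theorem~\ref{outer} remains true if, in \eqref{dca}, $x_{k+1}$ is obtained by applying $T_{y_k}$ to $x_k$ any number $m_k\ge1$ of times.
\end{Corollary}
{\bf Proof.} On $S$, the functions $g-\ell_k$ and $\ph_{y_k}$ differ by a constant. In place of \eqref{support}, Proposition~\ref{descent} therefore gives
\begin{equation}\label{short}
f(x_{k+1})\le(g-\ell_k)(x_{k+1})\le(g-\ell_k)(T_{y_k}(x_k))\le f(x_k).
\end{equation}
So $\{f(x_k)\}$ is nonincreasing, and the assertion under \eqref{bounded} follows as before. Given a limit point $\ox$, choose $\oy$ and $\ell$ as before. Again $f(\ox)\le f(x_{k+1})$ for all $k$, and $\ell\le h$, whence $\oy\in\partial h(\ox)$.

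The map $(v,x)\mapsto T_v(x)$ is continuous on $\R^n\times S$, and $g$ is continuous on $S$. Passing to the limit along the subsequence in \eqref{short}, we get
$$(g-\ell)(\ox)=f(\ox)\le(g-\ell)(T_{\oy}(\ox)),$$
that is, $\ph_{\oy}(\ox)\le\ph_{\oy}(T_{\oy}(\ox))$. Proposition~\ref{descent} forces $T_{\oy}(\ox)=\ox$, and then \eqref{contraction} forces $\ox=s(\oy)$. Thus $\ox$ minimizes $g-\la\oy,\cdot\ra$, which means that $\oy\in\partial g(\ox)$. \h

\end{document}
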